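\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,geometry,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Pc}{\mathcal{P}^{c}}
\newcommand{\Pls}{\mathcal{P}^{ls}}
\newcommand{\Uls}{\mathcal{U}^{ls}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\dist}{dist}

\title{Under closed convergence, the space of continuous preferences over two or more goods is homeomorphic to Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparative statics in preferences calls for a preference space in which limits are unique and nearby preferences can be deformed into one another. We determine whether the standard spaces meet this demand. Let the consumption set be a locally compact convex subset of a Euclidean space, and give preferences the topology of closed convergence. On locally strict preferences, this is the final topology induced by uniform convergence of utilities on compact sets. If the consumption set has dimension at least two, the space of all continuous preferences and the space of locally strict ones are both homeomorphic to the Hilbert space $\ell^2$. If it has dimension one, neither is locally connected. In dimension at least two we also show that the closure of either space is the space of continuous interval orders, which is a Hilbert cube. In that case nearby preferences are joined by short paths, and continuous, anonymous and unanimous aggregation is possible without restricting preferences to be monotone, convex or smooth.
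\end{abstract}

\section{Introduction}\label{sec:intro}

An economist who asks how a prediction responds to tastes treats preferences as points of a space. She takes limits in that space, perturbs its points, and follows paths from one point to another. In practice she does all of this with utility functions. The procedure is sound if continuity in utilities means the same as continuity in preferences, and if the preference space contains the limits and paths that she needs.

Schenone \cite{schenone} formalizes the first requirement by giving preferences the \emph{final topology} induced by the map from utilities to preferences. Working with pointwise convergence of utilities, he finds that the second requirement is then hard to meet. The space of all representable preferences is path-connected but not Hausdorff, while the space of strict preferences is Hausdorff but has no nontrivial paths. As a way to obtain both properties, he proposes the continuous, locally strict preferences without gaps on a topological space of alternatives. He proves that this space is Hausdorff, but not that it is path-connected.

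Consider, for example, two consumers with continuous utilities $u_0$ and $u_1$. The obvious way to connect them is the path $(1-s)u_0+su_1$. Along this path, however, the value of a local maximum may cross the value of a local minimum. At that moment local strictness fails, and the preference can jump in the topology of closed convergence. A small change of the path need not remove the crossing. So the convexity of the space of utilities does not tell us whether the space of preferences is connected.

In this paper we identify these spaces up to homeomorphism. We use closed convergence, the usual topology of general equilibrium theory. On locally strict preferences it is the final topology for uniform convergence of utilities on compact sets (Proposition \ref{prop:final}). Our positive results hold for \emph{admissible} spaces of alternatives (Definition \ref{def:admissible}). These include every locally compact convex set of finite dimension at least two, such as $\R^L_+$ with $L\geq2$.

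Theorem \ref{th:cube} describes the limits of continuous preferences on an admissible space. They are exactly the continuous interval orders, and they form a Hilbert cube. Moreover, all of these limits can be turned into locally strict preferences by one continuous and arbitrarily small deformation.

Theorem \ref{th:hilbert} is our main result. On an admissible space, the continuous preferences form a space homeomorphic to $\ell^2$, and so do the locally strict ones. Corollary \ref{cor:properties} draws the consequences. Preferences are joined by paths whose size is at most proportional to their distance. Continuous families of preferences can always be extended. Continuous, anonymous and unanimous aggregation rules exist for any number of agents. Finally, the space proposed in \cite{schenone} is indeed path-connected.

Theorem \ref{th:one} shows that the restriction on dimension is needed. With one good, neither space is locally connected. There is a piecewise linear preference with arbitrarily close neighbors that cannot be reached from it without leaving a fixed neighborhood. Thus, for locally compact convex sets in Euclidean space, preference space is Hilbert space if and only if there are at least two goods.

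\paragraph{Related Literature}

Topologies on preferences go back to Debreu \cite{debreu}, Kannai \cite{kannai} and Hildenbrand \cite{hildenbrand}. Grodal \cite{grodal} notes that transitivity of indifference may be lost in the limit. Mas-Colell \cite{mascolell} and Levin \cite{levin} select utilities continuously in preferences. Border and Segal \cite{border} introduce local strictness and show that it makes preferences continuous in utilities. Chambers, Echenique and Lambert \cite{cel-id,cel} use these tools to recover preferences from data. In \cite{cel-id} they also identify the strictly monotone preferences with a quotient of a space of utilities.

The shape of preference spaces has been studied mainly in social choice. Chichilnisky \cite{chi80} shows that continuous, anonymous and unanimous aggregation is impossible on her space of smooth preferences. Le Breton and Uriarte \cite{lbu} argue that the question should be posed under closed convergence. Positive results are known there for restricted classes; see Uriarte \cite{uriarte}, Allen \cite{allen}, and Chichilnisky \cite{chi91}. The last paper proves contractibility for strictly quasiconcave preferences, and for smooth preferences whose only critical point is an interior maximum. Huang \cite{huang} obtains aggregation rules for general preferences under different topologies, and Fang \cite{fang} studies finite sets of alternatives.

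We add to this work in three ways. First, we treat all continuous preferences, and we find the homeomorphism type and not only the homotopy type. To our knowledge, even contractibility was not known for the two spaces we study. Second, we characterize their closure. Third, we show that the number of goods decides their local structure.

Several of our tools are borrowed. Theorem \ref{th:cube} is modeled on the hyperspace theorem of Curtis and Schori \cite{cs}, and both positive theorems rely on Toru\'nczyk's characterizations \cite{tor80,tor81}. The passage from the cube to $\ell^2$ follows Curtis's theory of boundary sets \cite{curtis}. Moving finite sets are a standard device in hyperspace theory \cite{cn}, and the operators in Lemma \ref{lem:level} are variants of the levelings used in image analysis \cite{meyer}. The new part is the approximation of families of relations in Lemmas \ref{lem:retract} to \ref{lem:approx}, together with the obstruction in Theorem \ref{th:one}.

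\paragraph{Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the results for two or more goods, and Section \ref{sec:one} turns to one good. Section \ref{sec:conclusions} concludes. The appendix contains the proofs.

\section{Model}\label{sec:model}

The set of alternatives $X$ is a locally compact, separable, metrizable space. A \emph{continuous preference} is a closed, complete and transitive relation $R\subset X\times X$. We read $xRy$ as ``$x$ is at least as good as $y$'', and write $x\succ y$ when $yRx$ fails. The preference is \emph{locally strict} if every neighborhood of every pair in $R$ contains a pair $(x',y')$ with $x'\succ y'$. We write $\Pc(X)$ for the set of continuous preferences and $\Pls(X)$ for the locally strict ones.

Closed relations carry the topology of \emph{closed convergence}, which is compact and metrizable. In it, $R_k\to R$ if two conditions hold. Every pair in $R$ is a limit of pairs in $R_k$, and every cluster point of a sequence of pairs in $R_k$ belongs to $R$.

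For a continuous $u:X\to\R$, let $F(u)=\{(x,y):u(x)\geq u(y)\}$. Let $\Max u$ and $\Min u$ be the sets of values that $u$ takes at its weak local maximizers and weak local minimizers. Then $F(u)$ is locally strict if and only if $\Max u\cap\Min u=\emptyset$. Let $\Uls(X)$ be the set of such $u$, with the topology of uniform convergence on compact sets. The next proposition combines results of \cite{border} and \cite{mascolell}.

\begin{Proposition}\label{prop:final}
Closed convergence is the final topology on $\Pls(X)$ induced by $F:\Uls(X)\to\Pls(X)$. That is, a map $g$ from $\Pls(X)$ to any topological space is continuous if and only if $g\circ F$ is continuous.
\end{Proposition}

A \emph{Peano continuum} is a compact, connected, locally connected metrizable space with more than one point. It has \emph{no local cut points} if each of its connected open subsets remains connected when a point is removed.

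\begin{Definition}\label{def:admissible}
The space $X$ is \emph{admissible} if it is homeomorphic to a nonempty connected open subset of a Peano continuum $K$ with no local cut points.
\end{Definition}

Every locally compact convex set of finite dimension $L\geq2$ is admissible, with $K$ the closed unit ball of $\R^L$.\footnote{Suppose $0$ is interior to $X\subset\R^L$, and let $\mu$ be the gauge of $\overline X$. The map $x\mapsto x/(1-\mu(x)+|x|)$ is a homeomorphism of $\overline X$ onto the open subset $\{y\in K:1+\mu(y)-|y|>0\}$ of $K$. Its inverse is $y\mapsto y/(1+\mu(y)-|y|)$. By local compactness, $X$ is open in $\overline X$.} So are compact connected manifolds of dimension at least two, and the space $[0,1]^{\mathbb N}$ of consumption streams.

For admissible $X$ we fix $K$ and a geodesic metric $d$ on it, which exists by \cite{bing}. We give $K\times K$ the maximum metric. Let $E=(K\times K)\setminus(X\times X)$, and let $D(R,R')$ be the Hausdorff distance between $R\cup E$ and $R'\cup E$. The metric $D$ induces closed convergence. If $X$ is a compact convex set, we may take $K=X$ with the Euclidean metric, and $D$ is then the ordinary Hausdorff distance.

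\begin{Definition}\label{def:dense}
A subset $Y$ of a space $Z$ is \emph{homotopy dense} if there is a continuous map $H:Z\times[0,1]\to Z$ with $H(z,0)=z$ and $H(z,s)\in Y$ for all $z\in Z$ and $s>0$.
\end{Definition}

\section{Results}\label{sec:results}

We first enlarge the space of preferences until it is compact. We then locate the preferences inside the larger space.

\subsection{Allowing intransitive indifference}

A \emph{continuous interval order} is a closed reflexive relation $R$ such that
\[
xRy\ \text{ and }\ x'Ry'\quad\Longrightarrow\quad xRy'\ \text{ or }\ x'Ry .
\]
Equivalently, $R$ is closed and reflexive, and the sets $\{y:xRy\}$ are nested. Such a relation is complete, and its strict part is an interval order in the sense of Fishburn \cite{fishburn}. Let $\I(X)$ be the set of these relations. Its transitive members are exactly the continuous preferences.

\begin{example}\label{ex:oscillation}
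Let $X=[0,1]^2$ and $u_k(x)=x_1+\frac14\sin(kx_1)$. When $k$ is large, every bundle lies close to a crest and to a trough of $u_k$. Hence $F(u_k)$ converges to the relation $\{(x,y):x_1\geq y_1-\frac12\}$. This is an interval order, and it is not transitive.
\end{example}

\begin{Theorem}\label{th:cube}
Let $X$ be admissible.
\begin{enumerate}
\item Both $\Pls(X)$ and $\I(X)\setminus\Pc(X)$ are homotopy dense in $\I(X)$.
\item The space $\I(X)$ is the closure of $\Pls(X)$ and of $\Pc(X)$, and it is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.
\end{enumerate}
\end{Theorem}

The idea of the proof is as follows. An interval order is approximately described by an upper score and a lower score for each alternative. Scores can be chosen continuously, and they let us retract the space of all closed relations onto the interval orders.

To approach a transitive relation we must merge the two scores into one utility, as the oscillation in Example \ref{ex:oscillation} does. We build this utility from finitely many upward and downward spikes. As the relation varies, a new upward spike cannot simply grow in place, because its height might cross that of a downward spike. It must be created underneath a taller spike and then be carried to its destination. Downward spikes travel in the same way, and the two kinds must never meet. This is possible because no finite set disconnects a connected open region. It is the step at which a second good is needed.

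\subsection{Restricting to transitive relations}

\begin{Theorem}\label{th:hilbert}
If $X$ is admissible, then $\Pc(X)$ and $\Pls(X)$ are both homeomorphic to $\ell^2$.
\end{Theorem}

By Proposition \ref{prop:final}, the space $\Pls(X)$ therefore meets both requirements of the introduction. Utilities represent it faithfully, and it is completely metrizable, contractible and locally contractible. The homeomorphism type does not depend on which admissible $X$ we choose.

\begin{Corollary}[Properties of preference space]\label{cor:properties}
Let $X$ be admissible.
\begin{enumerate}
\item\label{it:path} Any $R_0,R_1\in\Pc(X)$ are joined by a continuous path $(R_s)_{s\in[0,1]}$ in $\Pc(X)$ with $D(R_s,R_0)\leq17\,D(R_0,R_1)$ for all $s$. If $R_0\neq R_1$, we may take $R_s$ locally strict for $0<s<1$.
\item\label{it:ext} Let $T_0$ be a nonempty closed subset of a metric space $T$. Every continuous map $T_0\to\Pc(X)$ extends to a continuous map $T\to\Pc(X)$ whose values outside $T_0$ are locally strict.
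\item\label{it:agg} For each $n$ there is a continuous map $\Pc(X)^n\to\Pc(X)$ that is symmetric in its arguments and sends $(R,\dots,R)$ to $R$. The same holds for $\Pls(X)$.
\item\label{it:point} The set of continuous, locally strict preferences without gaps is path-connected in the final topology of \cite{schenone}.
\end{enumerate}
\end{Corollary}

The first item supplies the paths needed for comparative statics by homotopy. By Mas-Colell's theorem, each such path is represented by a jointly continuous family of utilities.

The second item says that a model specified on a closed set of parameters can be interpolated to all parameters. Taking $T$ to be a ball and $T_0$ its boundary, any two interpolations between the same preferences can be deformed into one another.

The third item shows that Chichilnisky's impossibility does not occur on the unrestricted domain of continuous preferences under closed convergence. We make no claim that these rules satisfy the Pareto principle or treat alternatives symmetrically.

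The fourth item supplies, for admissible $X$, the path-connectedness that \cite{schenone} leaves unproved.

\section{Restricting $X$ to one good}\label{sec:one}

On a line, spikes cannot pass one another. The next theorem shows that this is a real obstruction, and not a limitation of our construction.

\begin{Theorem}\label{th:one}
If $X\subset\R$ is an interval with more than one point, then neither $\Pc(X)$ nor $\Pls(X)$ is locally connected. In particular, neither is homeomorphic to $\ell^2$.
\end{Theorem}

\begin{example}\label{ex:pump}
Suppose $[0,5]\subset X$. Let $u$ take the values $0,2,1,4,3,5$ at the points $0,1,\dots,5$. Let it be linear between these points, and let $u(x)=x$ elsewhere. The consumer starts with at most $2$ units. She accepts any trade that leaves her weakly better off, and she may be given extra units for free. All holdings stay in $[0,5]$. Can she be moved from a holding in $[3,5]$ back to a holding in $[0,2]$ by such trades and gifts?

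Under $u$ she cannot. Holdings in $[3,5]$ have utility at least $3$, those in $[0,2]$ have utility at most $2$, and gifts within $[2,3]$ only raise utility. Now add a fine zigzag to $u$ on $[2,3]$. Small gifts can then lower her utility, and a long sequence of gifts and trades moves her from $4$ to $1$.
\end{example}

The proof shows that, near $F(u)$, the least number of steps in such a sequence cannot change along a connected set of preferences. It is infinite for $u$ and finite for the zigzags, however small they are.

\section{Conclusions}\label{sec:conclusions}

For locally compact convex consumption sets in Euclidean space, the topology of closed convergence falls into two cases. With at least two goods, the continuous preferences and the locally strict preferences are copies of Hilbert space inside a Hilbert cube of interval orders. The locally strict ones are faithfully represented by utilities, and they have unique limits and short paths. With one good, short paths may fail to exist.

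We have not classified spaces of alternatives that have local cut points, other than by the negative result for intervals. Nor have we decided whether aggregation is possible with one good.

\appendix
\section{Proofs}

A metrizable space $Z$ is an \emph{absolute retract} (AR) if every continuous map into $Z$ from a closed subset of a metrizable space extends continuously to the whole space. A retract of an AR is an AR. We use the following published results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:mas} If $X$ is locally compact, separable and metrizable, there is a continuous $U:\Pc(X)\times X\to\R$ such that $U(R,\cdot)$ represents $R$ for every $R$ \cite{mascolell,levin}.
\item\label{F:woj} The nonempty closed subsets of a Peano continuum, with the Hausdorff metric, form an AR \cite{woj}.
\item\label{F:hom} Let $Z$ be a compact metric AR and $\varepsilon>0$. Any map $Z\to Z$ close enough to the identity is joined to the identity by a homotopy that moves no point by more than $\varepsilon$ \cite{vanmill}.
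\item\label{F:Q} A compact metric AR is homeomorphic to $[0,1]^{\mathbb N}$ if, for each $\varepsilon>0$, it has two continuous self-maps within $\varepsilon$ of the identity whose images are disjoint \cite{tor80}.
\item\label{F:l2} A separable, completely metrizable AR $Y$ is homeomorphic to $\ell^2$ if it has the following property \cite{tor81}. For every open cover $\mathcal V$ of $Y$ and all continuous maps $\alpha_n:[0,1]^{\mathbb N}\to Y$, $n\geq1$, there are continuous maps $\beta_n:[0,1]^{\mathbb N}\to Y$ whose images form a discrete family, such that $\alpha_n(q)$ and $\beta_n(q)$ always lie in a common member of $\mathcal V$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:final}]
Let $u_k\to u$ in $\Uls(X)$. Cluster points of pairs in $F(u_k)$ lie in $F(u)$. The pairs with $u(x)>u(y)$ are dense in $F(u)$, and each of them eventually belongs to $F(u_k)$. Hence $F$ is continuous. By \ref{F:mas}, the map $\sigma(R)=U(R,\cdot)$ is a continuous right inverse of $F$. If $g\circ F$ is continuous, so is $g=g\circ F\circ\sigma$.
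\end{proof}

Until the proof of Theorem \ref{th:one}, $X$ is admissible and $(K,d)$ is as in Section \ref{sec:model}. Open balls $B(x,r)$ in $K$ are connected, and any two points of a connected open set are joined by a Lipschitz path inside it. By induction, a connected open set remains connected when finitely many points are removed. The words ``within $r$'' mean ``at distance at most $r$''.

Let $\Hy$ be the space of nonempty closed subsets of $K\times K$, with the Hausdorff metric $D$. For $R\in\Hy$, let $\delta_R(x,y)$ be the distance from $(x,y)$ to $R$. Then $D(R,R')=\max|\delta_R-\delta_{R'}|$. The map $R\mapsto R\cup E$ is a bijection from the closed relations on $X$ onto the closed subsets of $K\times K$ that contain $E$. Its inverse is continuous because $X\times X$ is open, so by compactness it is a homeomorphism. We identify $R$ with $R\cup E$.

\begin{Lemma}\label{lem:basic}
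\begin{enumerate}[label=(\alph*)]
\item The set $\I(K)$ is closed in $\Hy$. If $R\in\I(K)$ and $r\geq0$, then $\{\delta_R\leq r\}\in\I(K)$.
\item We have $\I(X)=\{R\in\I(K):R\supset E\}$. The map $\pi(R)=R\cup E$ is a $1$-Lipschitz retraction of $\I(K)$ onto $\I(X)$, and it sends $\Pls(K)$ into $\Pls(X)$.
\item The spaces $\Pc(X)$ and $\Pls(X)$ are separable and completely metrizable.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $R_k\to R$ with $R_k\in\I(K)$. Clearly $R$ is reflexive. If $xRy$ and $x'Ry'$, approximate these pairs by $(x_k,y_k)$ and $(x'_k,y'_k)$ in $R_k$. Either $x_kR_ky'_k$ infinitely often or $x'_kR_ky_k$ infinitely often. Hence $xRy'$ or $x'Ry$. For the second claim, apply the defining implication to pairs of $R$ that lie within $r$ of the two given pairs.

(b) The sets $\{y:xRy\}$ remain nested when we restrict a relation to $X$, and when we add $E$ to it. Taking the union with a fixed set does not increase Hausdorff distances. Local strictness passes to open subsets.

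(c) The space $\I(X)\times X^3$ is $\sigma$-compact and metrizable. The points $(R,x,z,y)$ with $xRz$, $zRy$ and not $xRy$ form the intersection of a closed set and an open set. This set is $\sigma$-compact, and so is its projection $\I(X)\setminus\Pc(X)$.

For each $k$, consider the points $(R,x,y)\in\I(X)\times X^2$ such that $xRy$ and $y'Rx'$ for all $x',y'\in X$ with $d(x,x')<1/k$ and $d(y,y')<1/k$. They form a closed set, whose projection is $\sigma$-compact. Removing these projections from $\Pc(X)$ leaves $\Pls(X)$. So both spaces are $G_\delta$ subsets of the compact metric space $\I(X)$.
\end{proof}

For $\varphi\geq\psi$ in $C(K)$, define
\[
J(\varphi,\psi)=\{(x,y):\varphi(x)\geq\psi(y)\}\in\I(K).
\]

\begin{Lemma}\label{lem:J}
The map $J$ is continuous at every $(\varphi,\psi)$ with $\Max\varphi\cap\Min\psi=\emptyset$.
\end{Lemma}

\begin{proof}
If $\varphi(x)=\psi(y)$, then $x$ is not a local maximizer of $\varphi$ or $y$ is not a local minimizer of $\psi$. So the pairs with $\varphi(x)>\psi(y)$ are dense in $J(\varphi,\psi)$. Now argue as in the proof of Proposition \ref{prop:final}.
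\end{proof}

\subsection{Retracting closed relations onto interval orders}

Let $\Omega=\{(R,t)\in\Hy\times(0,\infty):\dist(R,\I(K))<t\}$.

\begin{Lemma}\label{lem:scores}
There is a continuous map $(R,t)\mapsto(f,g)$ from $\Omega$ to $C(K)^2$ such that, for all $x,y\in K$,
\begin{align}
\delta_R(x,y)\leq t&\ \Longrightarrow\ f(x)-g(y)>4,\label{S1}\\
\delta_R(x,y)\geq5t&\ \Longrightarrow\ f(x)-g(y)<-4.\label{S2}
\end{align}
In particular $f>g+4$.
\end{Lemma}

\begin{proof}
Fix $(R,t)\in\Omega$, and take $R_0\in\I(K)$ with $D(R,R_0)<t$. Choose a finite set $\Sigma\subset K$ such that the balls $B(p,t)$, $p\in\Sigma$, cover $K$. Let $(\chi_p)$ be a partition of unity subordinate to them. By Lemma \ref{lem:basic}(a), the sets
\[
C(p)=\{q\in\Sigma:\delta_{R_0}(p,q)\leq3t\}
\]
are nested, and $p\in C(p)$. Put
\[
a_p=|C(p)|,\qquad b_q=\min\{a_p:q\in C(p)\}-\tfrac12 .
\]
If $q\in C(p)$, then $a_p-b_q\geq\frac12$. If $q\notin C(p)$, then every $C(p')$ containing $q$ strictly contains $C(p)$, so $a_p-b_q\leq-\frac12$.

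Let $f=10\sum_pa_p\chi_p$ and $g=10\sum_qb_q\chi_q$. Then $f(x)-g(y)$ is an average of numbers $10(a_p-b_q)$ with $|\delta_{R_0}(p,q)-\delta_R(x,y)|<2t$. This gives \eqref{S1} and \eqref{S2} at $(R,t)$.

The two conditions say that $\delta_R>t$ on the compact set $\{f(x)-g(y)\leq4\}$, and that $\delta_R<5t$ on the compact set $\{f(x)-g(y)\geq-4\}$. So the same pair $(f,g)$ works throughout a neighborhood of $(R,t)$. For fixed $(R,t)$, the conditions are convex in $(f,g)$. A locally finite partition of unity on $\Omega$ therefore yields the required map. Finally, $\delta_R(x,x)<t$ for all $x$, so $f>g+4$.
\end{proof}

\begin{Lemma}\label{lem:retract}
There is a continuous map $r:\Hy\to\I(K)$ with $D(r(R),R)\leq30\dist(R,\I(K))$. Hence $\I(K)$ and $\I(X)$ are compact ARs.
\end{Lemma}

\begin{proof}
Let $(R,t)\in\Omega$, and let $(f,g)$ be given by Lemma \ref{lem:scores}. Put $W=(\max f-\min f)+(\max g-\min g)$ and
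\[
\theta(s)=\frac{s}{5t}+W\max\Big\{0,\frac{s}{5t}-1\Big\}.
\]
The function $\theta$ is strictly increasing, with $\theta(0)=0$, $\theta(5t)=1$ and $\theta(10t)>W$. Define
\[
\varphi(x)=\max_{x'}\big[f(x')-\theta(d(x,x'))\big],\qquad
\psi(y)=\min_{y'}\big[g(y')+\theta(d(y,y'))\big].
\]
These functions depend continuously on $(R,t)$, and $\varphi\geq f>g\geq\psi$. The optimal $x'$ and $y'$ lie within $10t$ of $x$ and $y$.

By \eqref{S1}, $R\subset J(\varphi,\psi)$. Conversely, if $\varphi(x)\geq\psi(y)$, then $f(x')\geq g(y')$ at the optimal points, so $\delta_R(x',y')<5t$ by \eqref{S2}. Thus $D(J(\varphi,\psi),R)\leq15t$.

Let $x$ be a local maximizer of $\varphi$. The optimal $x'$ equals $x$, since otherwise $\varphi$ would increase as we move from $x$ along a geodesic toward $x'$. Hence $\varphi(x)=f(x)$, and $f\leq f(x)+1$ within $5t$ of $x$. Likewise, at a local minimizer $y$ of $\psi$ we have $\psi(y)=g(y)$, and $g\geq g(y)-1$ within $5t$ of $y$. Suppose $\varphi(x)=\psi(y)$. By \eqref{S2}, some $(x'',y'')\in R$ lies within $5t$ of $(x,y)$. Then $f(x'')-g(y'')\leq2$, contrary to \eqref{S1}. So $\Max\varphi\cap\Min\psi=\emptyset$, and $J(\varphi,\psi)$ is continuous in $(R,t)$ by Lemma \ref{lem:J}.

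Set $r(R)=R$ on $\I(K)$. Elsewhere, let $r(R)$ be $J(\varphi,\psi)$ computed at $t=2\dist(R,\I(K))$. The stated bound holds, and it gives continuity at the points of $\I(K)$. The last claim follows from \ref{F:woj} and Lemma \ref{lem:basic}.
\end{proof}

\subsection{Approaching locally strict preferences}

The next lemma constructs the moving spikes. Let $T$ be a compact metric space, and let $z\mapsto f_z$ be a continuous map from $T$ to $C(K)$. Fix $t>0$ and a nonempty finite set $\Sigma\subset K$. For $p\in\Sigma$, put
\[
e_p(z)=\max\{f_z(p')-f_z(p):p'\in\Sigma,\ d(p,p')\leq6t\}\geq0 .
\]
We call $p$ a \emph{peak} at $z$ if $e_p(z)\leq1$. For a subset $A$ of a product $T\times Y$, we write $A_z$ for its section at $z$.

\begin{Lemma}\label{lem:markers}
Let $A\subset T\times K$ and $B\subset T\times\R$ be closed sets with finite sections. Suppose that $\Sigma\cap A_z=\emptyset$ for all $z$, and that $f_z(p)\notin B_z$ whenever $p$ is a peak at $z$. Then there is a compact set $S\subset T\times K\times\R$ with finite sections that satisfies the following.
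\begin{enumerate}[label=(\alph*)]
\item If $(x,a)\in S_z$, then $x\notin A_z$ and $a\notin B_z$. Moreover, $a\leq f_z(p)$ for some $p\in\Sigma$ within $7t$ of $x$.
\item For all $p\in\Sigma$ and $z\in T$, there is $a>f_z(p)-1$ with $(p,a)\in S_z$.
\item For each $N>0$, the function $m_z=\max_{(x,a)\in S_z}[a-Nd(\cdot,x)]$ depends continuously on $z$ in $C(K)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A \emph{marker} is a continuous map from a closed subset of $T$ to $K\times\R$. Its two coordinates are its position and its height. The set $S$ will be the union of the graphs of finitely many markers, of two kinds.

\emph{Peak markers.} For each $p\in\Sigma$, take the marker $z\mapsto(p,f_z(p))$, defined on $\{e_p\leq1\}$.

\emph{Traveling markers.} Fix $p$ and $z_0$ with $e_p(z_0)\geq1$. By repeatedly moving to a higher point of $\Sigma$ within $6t$, we obtain $p=p_0,p_1,\dots,p_k$, with $k\geq1$, along which $f_{z_0}$ strictly increases and such that $e_{p_k}(z_0)=0$. The open set $\bigcup_{i=1}^kB(p_i,7t)$ is connected and contains $p$. It remains connected when the finite set $A_{z_0}$ is removed. So it contains a path $\gamma$ that avoids $A_{z_0}$, with $\gamma(0)=p_k$ and $\gamma(1)=p$.

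Choose $c\in[0,1)$ with $f_{z_0}(p)-c\notin B_{z_0}$. If $e_p(z_0)=1$, then $p$ is a peak at $z_0$, and we take $c=0$. There is a neighborhood $V$ of $z_0$ such that, for all $z\in V$,
\[
\gamma([0,1])\cap A_z=\emptyset,\quad f_z(p)-c\notin B_z,\quad e_{p_k}(z)<1,\quad f_z(p_i)>f_z(p)\ \ (1\leq i\leq k).
\]
Take a continuous $\lambda:T\to[0,1]$ that equals $1$ near $z_0$ and has closed support in $V$. The traveling marker is
\[
z\mapsto\big(\gamma(\lambda(z)),\,f_z(p)-c\big),
\]
defined on the support of $\lambda$. By compactness, we can keep finitely many traveling markers for each $p$ so that their sets $\{\lambda=1\}$ cover $\{e_p\geq1\}$, and so that those with $c=0$ already cover $\{e_p=1\}$.

Properties (a) and (b) hold by construction. For (c), fix $z$, and call a marker \emph{stable} if it is defined on a neighborhood of $z$. Suppose a marker is defined at $z$ but is not stable. If it is the peak marker of $p$, then $e_p(z)=1$. It then coincides at $z$ with a traveling marker that has $c=0$ and $\lambda(z)=1$, and that marker is stable. If it is a traveling marker, then $\lambda(z)=0$. It then sits at $p_k$, below the peak marker of $p_k$, which is stable because $e_{p_k}(z)<1$.

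Thus the stable markers alone determine $m_z$. For $z'$ near $z$, all stable markers are defined at $z'$, and every marker defined at $z'$ is also defined at $z$. Since markers are continuous, $m_{z'}\to m_z$ uniformly as $z'\to z$.
\end{proof}

We next show how to interpolate between the spikes. For $u\leq v$ in $C(K)$ and $\eta\geq0$, define
\[
\Phi_\eta(u,v)(x)=\sup_\gamma\Big[\min\Big\{u(\gamma(l)),\ \min_{0\leq s\leq l}v(\gamma(s))\Big\}-\eta l\Big].
\]
The supremum is over all $l\geq0$ and all $1$-Lipschitz paths $\gamma:[0,l]\to K$ with $\gamma(0)=x$. We call the bracket the \emph{value} of $\gamma$. For $u\geq v$, put $\Psi_\eta(u,v)=-\Phi_\eta(-u,-v)$. The first two parts of the next lemma have evident counterparts for $\Psi_\eta$.

\begin{Lemma}\label{lem:level}
\begin{enumerate}[label=(\alph*)]
\item The function $\Phi_\eta(u,v)$ is continuous and lies between $u$ and $v$. It depends continuously on $(u,v)$, and it increases pointwise to $\Phi_0(u,v)$ as $\eta\downarrow0$.
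\item If $\eta>0$, then $\Max\Phi_\eta(u,v)\subset\Max u$.
\item Let $m\leq v\leq m'$ be continuous, with $\max m\geq\min m'$. Put $h=\Psi_0(m',v)$ and $w=\Phi_0(m,h)$. Then $v\leq h$, $m\leq w\leq h\leq m'$, and $w=\Psi_0(m',w)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\Phi$ for $\Phi_\eta(u,v)$.

(a) The trivial path gives $\Phi\geq u$, and $\gamma(0)=x$ gives $\Phi\leq v$. Let $\omega$ be the modulus of continuity of $v$. Prefixing a geodesic to a path shows that $|\Phi(x)-\Phi(x')|\leq\omega(d(x,x'))+\eta\,d(x,x')$. Changing $u$ and $v$ by at most $\varepsilon$ changes each value by at most $\varepsilon$. The last claim follows by interchanging the suprema over $\gamma$ and $\eta$.

(b) Suppose $\Phi(x)>u(x)$. Since $u$ is continuous, there is $l_0>0$ such that all paths from $x$ whose value is close enough to $\Phi(x)$ have $l>l_0$. For small $s>0$, take such a path with value greater than $\Phi(x)-\eta s$. Its tail, starting from $\gamma(s)$, has value greater than $\Phi(x)$. So $x$ is not a local maximizer of $\Phi$. Hence $\Phi(x)=u(x)$ at every local maximizer $x$. Because $u\leq\Phi$, such an $x$ is also a local maximizer of $u$.

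(c) The inequalities follow from (a), as does $\Psi_0(m',w)\geq w$. Fix $x$ and $c>w(x)$, and let $V$ be the component of $\{w<c\}$ that contains $x$. It suffices to find a point of $V$ where $m'<c$. A path to it inside $V$ then shows that $\Psi_0(m',w)(x)<c$.

We claim that $h<c$ somewhere in $V$. Suppose instead that $h\geq c$ on $V$. If $V=K$, then $\max m\leq\max w<c\leq\min m'$, contrary to assumption. If $V\neq K$, then $V$ has a boundary point, at which $w=c$. So $V$ contains a point $y$ with $w(y)>w(x)$. Prefix a path from $x$ to $y$ inside $V$ to the paths that define $w(y)$. Since $h\geq c>w(y)$ on the prefix, their values do not change. Thus $w(x)\geq w(y)$, a contradiction.

Now take $y\in V$ with $h(y)<c$. By the definition of $h$, there is a path from $y$ along which $v<c$ and at whose end $m'<c$. Its tails show that $h<c$, and hence $w<c$, at all of its points. So the path stays in $V$, and its end is the point we need.
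\end{proof}

For $\varepsilon>0$, let $\G_\varepsilon$ be the set of $R\in\I(K)$ with the following property. Whenever $xRz$ and $zRy$, there are $x',y'$ with $d(x,x')<\varepsilon$, $d(y,y')<\varepsilon$ and $(y',x')\notin R$. These sets increase with $\varepsilon$.

Each $\G_\varepsilon$ is open. Indeed, suppose that $R_k\to R$ and that the property fails for $R_k$ at $(x_k,z_k,y_k)$. Then it fails for $R$ at any cluster point of these triples.

Moreover,
\begin{equation}\label{eq:G}
\Pls(K)=\bigcap_{\varepsilon>0}\G_\varepsilon .
\end{equation}
One inclusion is immediate. For the other, let $R$ lie in every $\G_\varepsilon$. By completeness, the pairs $(x',y')$ above belong to $R$. Since $R$ is closed, it is transitive. Taking $z=y$ shows that it is locally strict.

\begin{Lemma}\label{lem:approx}
For each $t>0$ there is a continuous map $\Gamma:\I(K)\to\G_{15t}$ with $D(\Gamma(R),R)\leq14t$ for all $R$.
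\end{Lemma}

\begin{proof}
Let $T=\I(K)$, and let $(f_R,g_R)$ be the pair that Lemma \ref{lem:scores} assigns to $(R,t)$. We often omit the subscript $R$. Choose disjoint finite sets $\Sigma^+,\Sigma^-\subset K$, each of which has a point within $t$ of every point of $K$. This is possible because $K$ has no isolated points. Peaks will refer to $f$ on $\Sigma^+$. A \emph{pit} is a peak of $-g$ on $\Sigma^-$.

\emph{Step 1: two families of markers.} If $p$ is a peak and $q$ is a pit at $R$, then $f(p)\neq g(q)$. Otherwise, by \eqref{S2}, some $(x,y)\in R$ lies within $5t$ of $(p,q)$. Take $(p',q')\in\Sigma^+\times\Sigma^-$ within $t$ of $(x,y)$. This pair is within $6t$ of $(p,q)$, so $f(p')-g(q')\leq2$. That contradicts \eqref{S1}.

We may therefore apply Lemma \ref{lem:markers} to $f$ and $\Sigma^+$, with
\[
A=T\times\Sigma^-,\qquad B=\{(R,g_R(q)):q\text{ is a pit at }R\}.
\]
Call the resulting set $S^+$. Next apply the lemma to $-g$ and $\Sigma^-$, with
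\[
A=\{(R,x):(R,x,a)\in S^+\},\qquad B=\{(R,-a):(R,x,a)\in S^+\}.
\]
Its hypotheses hold by property (a) of $S^+$. Change the sign of the heights in the resulting set, and call it $S^-$.

If $(x,a)\in S^+_R$ and $(y,b)\in S^-_R$, then $x\neq y$ and $a\neq b$. By compactness, there are $\rho>0$ and $\kappa\in(0,1]$, independent of $R$, such that for all such pairs
\begin{equation}\label{eq:sep}
d(x,y)\geq\rho,\qquad|a-b|>2\kappa .
\end{equation}

\emph{Step 2: one utility function.} Let $M$ bound the absolute values of all $f_R$, all $g_R$ and all heights. Choose $N>0$ with $N\min\{\rho,t\}\geq2M$, and put
\[
m=\max_{(x,a)\in S_R^+}[a-Nd(\cdot,x)],\qquad m'=\min_{(y,b)\in S_R^-}[b+Nd(\cdot,y)].
\]
Both depend continuously on $R$. By \eqref{eq:sep} and the triangle inequality, $m\leq m'$. By Lemma \ref{lem:markers}(b),
\begin{equation}\label{eq:sites}
m>f-1\ \text{ on }\Sigma^+,\qquad m'<g+1\ \text{ on }\Sigma^- .
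\end{equation}
Applying \eqref{S1} to points of $\Sigma^+$ and $\Sigma^-$ that lie within $t$ of a common point gives $\max m\geq\min m'$.

Write $f^{s}(x)$ for the maximum of $f$ within $s$ of $x$, and $g_{s}(x)$ for the minimum of $g$ within $s$ of $x$. A marker farther than $t$ from $x$ contributes at most $-M$ to $m(x)$. A closer one has height at most $f^{8t}(x)$, by Lemma \ref{lem:markers}(a). So $m\leq f^{8t}$, and likewise $m'\geq g_{8t}$. Therefore $v=\min\{\max\{f,m\},m'\}$ satisfies
\[
m\leq v\leq m',\qquad g_{8t}\leq v\leq f^{8t}.
\]
Define $h$ and $w$ as in Lemma \ref{lem:level}(c). They depend continuously on $R$.

We claim that
\begin{equation}\label{eq:wbounds}
g_{9t}\leq w\leq f^{9t}.
\end{equation}
Take a geodesic from $x$ to a point $q\in\Sigma^-$ within $t$. Along it $v\leq f^{9t}(x)$, and at its end $m'(q)<g(q)+1<f(q)$. Hence $w(x)\leq h(x)\leq f^{9t}(x)$. Now take a geodesic from $x$ to a point $p\in\Sigma^+$ within $t$. Along it $h\geq v\geq g_{9t}(x)$, and at its end $m(p)>f(p)-1>g(p)$. Hence $w(x)\geq g_{9t}(x)$.

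We record two consequences.
\begin{enumerate}[label=(\roman*)]
\item If $w(x)-w(y)\geq-4$, then $\delta_R(x,y)<14t$. This follows from \eqref{eq:wbounds} and \eqref{S2}.
\item Every $(x,y)\in R$ is within $t$ of a pair $(p,q)$ with $w(p)-w(q)>2$. This follows from $m\leq w\leq m'$, \eqref{eq:sites} and \eqref{S1}.
\end{enumerate}

\emph{Step 3: a continuous family of relations.} By Lemma \ref{lem:level}, as $\eta\downarrow0$ the function $\Phi_\eta(m,h)$ increases to $w$ and the function $\Psi_\eta(m',w)$ decreases to $w$. All of these are continuous on the compact space $T\times K$. By Dini's theorem, there is one $\eta>0$ for which both are within $\kappa$ of $w$, for every $R$. Put
\[
\varphi=\Phi_\eta(m,h)+\kappa,\qquad\psi=\Psi_\eta(m',w)-\kappa,\qquad\Gamma(R)=J(\varphi,\psi).
\]
Then $w-\kappa\leq\psi\leq w\leq\varphi\leq w+\kappa$.

At a local maximizer of $m$, a function $a-Nd(\cdot,x)$ that attains the maximum also has a local maximum. Since $d$ is geodesic, this happens only at $x$. So $\Max m$ consists of heights from $S_R^+$, and likewise $\Min m'$ consists of heights from $S_R^-$. By Lemma \ref{lem:level}(b) and \eqref{eq:sep}, $\Max\varphi\cap\Min\psi=\emptyset$. Lemma \ref{lem:J} shows that $\Gamma$ is continuous.

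The relation $\Gamma(R)$ contains every pair with $w(x)\geq w(y)$, and all of its pairs satisfy $w(x)-w(y)\geq-2\kappa$. By (i) and (ii), $D(\Gamma(R),R)\leq14t$.

Finally, let $(x,z)$ and $(z,y)$ belong to $\Gamma(R)$. Then $w(x)-w(y)\geq-4\kappa\geq-4$. By (i) and (ii), there is a pair $(p,q)$ at distance less than $15t$ from $(x,y)$ with $w(q)-w(p)<-2\leq-2\kappa$. Thus $(q,p)\notin\Gamma(R)$, and $\Gamma(R)\in\G_{15t}$.
\end{proof}

\subsection{Proof of Theorems \ref{th:cube} and \ref{th:hilbert} and Corollary \ref{cor:properties}}

\begin{proof}[Proof of Theorem \ref{th:cube}]
Consider the continuous maps $H:\I(K)\times[0,1]\to\I(K)$ with $H(R,0)=R$. They form a complete metric space under uniform distance. Let $O_k$ be the open set of those that send $\I(K)\times[1/k,1]$ into $\G_{1/k}$.

The set $O_k$ is dense. Indeed, by Lemmas \ref{lem:retract} and \ref{lem:approx} and \ref{F:hom}, there are homotopies $\Lambda$ from the identity to a map into $\G_{1/k}$ that move points arbitrarily little. For any $H$, the map $(R,s)\mapsto\Lambda(H(R,s),\min\{ks,1\})$ belongs to $O_k$ and is close to $H$.

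By Baire's theorem, some $H$ lies in every $O_k$. By \eqref{eq:G}, $H(R,s)\in\Pls(K)$ for all $s>0$. Restrict $H$ to $\I(X)\times[0,1]$ and compose it with $\pi$. By Lemma \ref{lem:basic}(b), the result shows that $\Pls(X)$ is homotopy dense in $\I(X)$. From now on, $H$ denotes this homotopy of $\I(X)$.

For $R\in\I(X)$ and $s\in[0,1]$, put $R'=H(R,s)$ and
\[
G(R,s)=\Big\{(x,y):\delta_{R'}(x,y)\leq\tfrac s2\max\delta_{R'}\Big\}.
\]
By Lemma \ref{lem:basic}, $G(R,s)\in\I(X)$, and clearly $G(R,0)=R$. Because $K\times K$ is geodesic, the distance function of $\{\delta_{R'}\leq c\}$ is $\max\{0,\delta_{R'}-c\}$. So $G$ is continuous.

Let $s>0$. Then $R'$ is locally strict, so $\max\delta_{R'}>0$. Hence $G(R,s)$ contains a neighborhood of the diagonal and omits some pair of $X\times X$. On a connected space, a transitive relation that contains a neighborhood of the diagonal contains all pairs. So $G(R,s)\notin\Pc(X)$. This proves the first part.

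The set $\I(X)$ is closed and $\Pls(X)$ is dense in it, which gives the claim about closures. For small $s>0$, the maps $H(\cdot,s)$ and $G(\cdot,s)$ are close to the identity and have disjoint images. By Lemma \ref{lem:retract} and \ref{F:Q}, $\I(X)$ is a Hilbert cube.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hilbert}]
Let $Y$ be $\Pc(X)$ or $\Pls(X)$, and let $Z=\I(X)$. At positive times, $H$ takes values in $Y$ and $G$ takes values in $Z\setminus Y$. By Lemma \ref{lem:basic}(c), $Y$ is separable and completely metrizable.

Let $T_0$ be a nonempty closed subset of a metric space $T$, and let $\alpha:T_0\to Y$ be continuous. By Lemma \ref{lem:retract}, it extends to a continuous map $\bar\alpha:T\to Z$. Then
\begin{equation}\label{eq:ext}
z\mapsto H\big(\bar\alpha(z),\min\{1,\dist(z,T_0)\}\big)
\end{equation}
is an extension with values in $Y$. So $Y$ is an AR.

It remains to verify the property in \ref{F:l2}. Given $\mathcal V$ and the maps $\alpha_n$, define on $Z$ the continuous function
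\[
\varepsilon(z)=\tfrac12\sup_{V\in\mathcal V}\min\{1,\dist(z,Y\setminus V)\}.
\]
It is positive on $Y$. If $y,y'\in Y$ and $D(y,y')<\varepsilon(y)$, then $y$ and $y'$ lie in a common member of $\mathcal V$.

Let $O=\{\varepsilon>0\}$. Since $G$ is uniformly continuous, there is a continuous $\tau:O\to(0,1]$ such that the map $j(z)=G(z,\tau(z))$ satisfies $D(j(z),z)<\varepsilon(z)/2$. Let $C$ be the closure of $j(O)$ in $Z$.

We claim that $C\cap Y=\emptyset$. Suppose $j(z_k)\to y\in Y$, and pass to a subsequence with $z_k\to z$. Then $D(z,y)\leq\varepsilon(z)/2$. If $\varepsilon(z)=0$, then $z=y$, although $\varepsilon(y)>0$. If $\varepsilon(z)>0$, then $y=j(z)\notin Y$. Both cases are impossible.

Define $\beta_n=H(j\circ\alpha_n,s_n)$ recursively. We take $s_n>0$ so small that $H(\cdot,s_n)$ moves every point by less than each of three positive numbers: $1/n$, half the minimum of $\varepsilon\circ\alpha_n$, and (for $n\geq2$) the distance from $C$ to the images of $\beta_1,\dots,\beta_{n-1}$. Then $D(\beta_n(q),\alpha_n(q))<\varepsilon(\alpha_n(q))$ for all $q$. The images of the $\beta_n$ are pairwise disjoint compact subsets of $Y$, and the $n$th lies within $1/n$ of $C$. Since $C$ is closed and misses $Y$, they form a discrete family in $Y$.
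\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:properties}]
For item \ref{it:path}, we may assume that $\Delta=D(R_0,R_1)>0$. Put
\[
C_s=\{\delta_{R_0}\leq s\Delta\}\cap\{\delta_{R_1}\leq(1-s)\Delta\}.
\]
Then $C_0=R_0$ and $C_1=R_1$. For $s<s'$, any point of $C_s$ reaches $C_{s'}$ by moving at most $(s'-s)\Delta$ along a geodesic toward a nearest point of $R_1$. The symmetric statement holds with $R_0$. So each $C_s$ is nonempty, and $D(C_s,C_{s'})\leq|s-s'|\Delta$.

In particular $\dist(C_s,\I(K))\leq\Delta/2$. By Lemmas \ref{lem:basic}(b) and \ref{lem:retract}, $\pi(r(C_s))$ is a path in $\I(X)$ from $R_0$ to $R_1$ that stays within $16\Delta$ of $R_0$. Take
\[
R_s=H\big(\pi(r(C_s)),\,c\,s(1-s)\big),
\]
with $c>0$ so small that $H$ moves no point by more than $\Delta$ at times up to $c$.

Item \ref{it:ext} follows from \eqref{eq:ext}. For item \ref{it:agg}, transport the arithmetic mean from $\ell^2$ by the homeomorphisms of Theorem \ref{th:hilbert}.

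For item \ref{it:point}, a continuous preference on a connected space has no gaps, so the set in question is $\Pls(X)$. The final topology of \cite{schenone} is generated by the sets $\{R:x\succ y\}$. These are open under closed convergence, so the paths of item \ref{it:path} remain continuous.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}

\begin{proof}
After an affine change of variable, $[0,5]\subset X$. Consider the open set
\[
O=\{R\in\Pc(X):1\succ0,\ 1\succ2,\ 3\succ4,\ 5\succ4\}.
\]
A \emph{chain of length} $n\geq0$ for $R$ consists of points $x_0,\dots,x_n$ and $y_1,\dots,y_{n+1}$ of $[0,5]$ such that
\[
x_0\leq2,\qquad y_{n+1}\geq3,\qquad x_iRy_{i+1}\ \ (0\leq i\leq n),\qquad x_i\leq y_i\ \ (1\leq i\leq n).
\]
Let $W_n$ be the set of $R\in O$ that have a chain of length at most $n$.

\emph{Step 1: $W_n$ is closed and open in $O$.} It is closed because $[0,5]$ is compact. Let $R\in W_n$, and take a shortest chain for $R$, of length $k$. Then
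\begin{equation}\label{eq:chain}
2<x_i<y_i<3\qquad(1\leq i\leq k).
\end{equation}
Indeed, if $x_i\leq2$ we could start the chain at $x_i$. If $y_i\geq3$ we could end it at $y_i$. If $x_i=y_i$ we could delete both points, by transitivity.

Since $R\in O$, we may replace $x_0$ by $1$ if $x_0\in\{0,2\}$, and replace $y_{k+1}$ by $4$ if $y_{k+1}\in\{3,5\}$. All the inequalities that constrain the points are now strict. Each point of the chain occurs in exactly one of the comparisons $x_iRy_{i+1}$. If $R_j\to R$, each pair $(x_i,y_{i+1})$ is a limit of pairs in $R_j$, and for large $j$ these pairs form a chain for $R_j$. So $W_n$ is open.

\emph{Step 2: a preference with no chain.} Let $u$ be the function of Example \ref{ex:pump}. Its local maximum values are $2$, $4$ and possibly an endpoint value that is at least $5$. Its local minimum values are $1$, $3$ and possibly an endpoint value that is at most $0$. So $F(u)\in O\cap\Pls(X)$.

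Suppose $F(u)$ had a chain, and take a shortest one. Since $u$ increases on $[2,3]$, \eqref{eq:chain} gives $u(y_i)>u(x_i)$ for $1\leq i\leq k$. Hence $u(x_0)\geq u(y_{k+1})$. But $u\leq2$ on $[0,2]$ and $u\geq3$ on $[3,5]$. So $F(u)$ belongs to no $W_n$.

\emph{Step 3: nearby preferences with chains.} For $n\geq3$ and $1\leq i\leq n$, put
\[
x_i=2+\frac{2i-1}{2n+1},\qquad y_i=2+\frac{2i}{2n+1}.
\]
Let $u_n$ agree with $u$ outside $(2,3)$ and at every $y_i$. Let $u_n(x_i)=u(x_i)+3\pi/(2n+1)$, where $\pi$ here denotes the usual constant, and interpolate linearly. Since $u$ has slope $3$ on $[2,3]$, we have
\[
u_n(1)\geq u_n(y_1),\qquad u_n(x_i)\geq u_n(y_{i+1})\ \ (1\leq i<n),\qquad u_n(x_n)\geq u_n(4).
\]
With $x_0=1$ and $y_{n+1}=4$, this is a chain. So $F(u_n)\in W_n$.

The new local maximum values $u_n(x_i)$ are irrational and exceed $1$. The new local minimum values $1+6i/(2n+1)$ are rational, less than $4$, and different from $2$. Hence $F(u_n)$ is locally strict. Since $u_n\to u$ uniformly, Proposition \ref{prop:final} gives $F(u_n)\to F(u)$.

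By Steps 1 and 2, no connected subset of $O$ contains both $F(u)$ and some $F(u_n)$. So $O$ contains no connected neighborhood of $F(u)$, either in $\Pc(X)$ or in $\Pls(X)$.
\end{proof}

\end{document}
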